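\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{exam}{\bf Example}[section]
\newtheorem{rem}{\bf Remark}
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}
\numberwithin{equation}{section}
\newcommand{\T}{{\mathrm T}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\spn}{\operatorname{span}}

\title{Exponential Worst-Case Cost of Core Reduction\\ for Clustered Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $A$ has $t$ distinct nonzero singular values, the core problem of $Ax\approx b$ is found with $2t$ matrix-vector products. We determine the cost when $A$ is only within a known distance $\delta$ of such a matrix and $\|A\|\le\|b\|=1$. In exact arithmetic, and in the worst case over matrices of all sizes, an approximate core problem of bounded dimension with error $O_t(\delta)$ takes exactly $2\cdot3^t-2$ products with $A$ and $A^\T$. For error $O_{t,\alpha}(\delta^\alpha)$ with fixed $0<\alpha<1$, the logarithm of the cost is $\sqrt{2t\log\frac1{1-\alpha}}+O_\alpha(\log t)$. The upper bounds are attained by a deterministic Krylov method, and the lower bounds hold for all adaptive randomized algorithms.
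\end{abstract}

\section{Introduction}\label{sec_int}

We are concerned with the linear approximation problem
\begin{equation}\label{eq:Axb}
Ax\approx b,\qquad A\in\mathbb R^{m\times n},\quad \|A\|\le1,\quad\|b\|=1,
\end{equation}
where $A$ is accessible only through products of $A$ and $A^\T$ with vectors. Orthogonal changes of basis $P$ and $Q$ turn the data into
\begin{equation}\label{core}
P^\T\begin{bmatrix}b&AQ\end{bmatrix}
=\begin{bmatrix}b_1&A_{11}&A_{12}\\ b_2&A_{21}&A_{22}\end{bmatrix}.
\end{equation}
The smallest subproblem $\{b_1,A_{11}\}$ for which $b_2$, $A_{12}$ and $A_{21}$ vanish is the \emph{core problem} of Paige and Strako\v{s} \cite{PS}. It carries the information needed to solve \eqref{eq:Axb} in the least squares or total least squares (TLS) sense. If $A$ has $t$ distinct nonzero singular values, the core has size at most $(t+1)\times t$, whatever their multiplicities. Golub--Kahan bidiagonalization finds it with at most $2t$ products \cite{GK,HS,PS}.

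For large ill-posed problems, Zhang and Wei \cite{ZW} ask only that the three blocks be small, and call the result an \emph{approximate core problem}. They first replace $A$ by a randomized singular value decomposition (SVD) \cite{HMT}, whose $t$ distinct singular values have multiplicities $h_1,\dots,h_t$. They then merge each multiple singular value into one coordinate \cite[Section~2.1]{ZW}. The size of the output is thus governed by $t$. The cost, however, is at least $2r$ products, where $r=h_1+\dots+h_t$ is the numerical rank.

This raises the question whether $r$ can be replaced by $t$ in the cost as well. Suppose that $\|A-A_0\|\le\delta$, where $A_0$ has at most $t$ distinct nonzero singular values. The core of $\{b,A_0\}$ gives an approximate core of $\{b,A\}$ of size at most $(t+1)\times t$, with neglected blocks of norm at most $\delta$. One might hope to find an equally good one with $O(t)$ products, as for $\delta=0$.

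We show that this is impossible, and we find the true cost. Let $N_t(\alpha)$ be the least number of products with which a randomized algorithm, given $t$ and $\delta$, can guarantee an approximate core of bounded dimension whose neglected blocks are $O(\delta^\alpha)$. The constants may depend on $t$ and $\alpha$, but not on $\delta$ or the size of $A$. Arithmetic is exact and only products are counted. Theorem~\ref{thm_main} states that
\begin{equation}\label{main}
N_t(1)=2\cdot3^t-2,\qquad
\log N_t(\alpha)=\sqrt{2t\log\frac1{1-\alpha}}+O_\alpha(\log t)\quad(0<\alpha<1).
\end{equation}
So a cost independent of $r$ and $\delta$ is possible, but it is exponential in $t$. With $t^\gamma$ products, for fixed $\gamma>1$, the best exponent $\alpha$ is only of order $(\log t)^2/t$. The obstruction is not confined to the limit $\delta\to0$. Already for $\delta=10^{-9t}$, error $\sqrt\delta$ requires $\exp(\sqrt{t/3}-O(\log t))$ products (Example~\ref{ex_finite}).

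It is well known that a tight cluster of eigenvalues does not act on a Krylov method like a single eigenvalue. Greenbaum \cite{Gr} modeled finite precision conjugate gradients by such clusters. Carson, Liesen and Strako\v{s} \cite{CLS} explain how outlying clusters attract several roots of the iteration polynomial, which is also the mechanism behind \eqref{main}. The closest quantitative result that we know is due to Musco, Musco and Sidford \cite[Theorem~3]{MMS}. They give a spectrum of condition number at most $\kappa$, with $t=O(\log^2\kappa)$ points, such that approximating $1/x$ on short intervals around these points needs degree $\Omega(\kappa^{1/5})$. This is a degree bound $\exp(\Omega(\sqrt t))$, for one configuration and with an unspecified optimal rate. See also \cite{Si} for a recent lower bound on residual polynomials on such intervals. In contrast, \eqref{main} has matching upper bounds for every configuration of clusters and every $b$, and its lower bounds apply to all algorithms.

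To pass from polynomials to arbitrary algorithms we use the reduction to block Krylov methods of Chewi \emph{et al.} \cite{Ch}. It has been applied to low-rank approximation in \cite{BN} and to linear systems in \cite{DEM}, where the lower bounds in terms of the condition number are sharp up to a constant factor. We prove the version needed here, since we cannot afford to lose even one product.

Section~\ref{sec_alg} fixes the model and gives the algorithm. The upper and lower bounds are proved in Section~\ref{sec_error}. Explicit instances follow in Section~\ref{sec_ex}, and open questions in Section~\ref{sec_con}.

We write $\|\cdot\|$ for the 2-norm, $\log$ for the natural logarithm and $\Pi_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$. We put
\[
H=\begin{bmatrix}0&A\\A^\T&0\end{bmatrix},\qquad
a=\begin{bmatrix}b\\0\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}I_m&0\\0&-I_n\end{bmatrix},
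\]
so that $\Gamma H\Gamma=-H$ and $\Gamma a=a$. Vectors in $\mathbb R^m\oplus0$ are called \emph{left} and vectors in $0\oplus\mathbb R^n$ \emph{right}. They are identified with vectors of $\mathbb R^m$ and $\mathbb R^n$.

\section{Matrix-Vector Algorithms}\label{sec_alg}

A reduction \eqref{core} is specified by the spans $\mathcal U\subset\mathbb R^m$ and $\mathcal V\subset\mathbb R^n$ of the leading columns of $P$ and $Q$. As in \cite[(2.1)]{ZW}, its error is $\max\{\|b_2\|,\|A_{12}\|,\|A_{21}\|\}$, that is,
\[
\err(\mathcal U,\mathcal V)=\max\bigl\{\|(I-\Pi_{\mathcal U})b\|,\ \|\Pi_{\mathcal U}A(I-\Pi_{\mathcal V})\|,\ \|(I-\Pi_{\mathcal U})A\Pi_{\mathcal V}\|\bigr\}.
\]
For $t\ge1$ and $0<\delta<1$, let $\mathcal A_t(\delta)$ be the class of real matrices of any size, with $\|A\|\le1$, that lie within distance $\delta$ of a matrix with at most $t$ distinct nonzero singular values.

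An algorithm receives $t,\delta,m,n$ and $b$. It makes at most $N$ queries $v\mapsto Av$ or $u\mapsto A^\T u$ and returns $\mathcal U$ and $\mathcal V$. Queries and output may be arbitrary measurable functions of the earlier answers and of a random seed. For $0<\alpha\le1$, let $N_t(\alpha)$ be the least $N$ for which there are an algorithm and constants $C,R$ such that
\[
\mathbb P\bigl\{\dim\mathcal U\le R\ \text{ and }\ \err(\mathcal U,\mathcal V)\le C\delta^\alpha\bigr\}\ge\tfrac12
\]
for all $\delta\in(0,1)$, all $A\in\mathcal A_t(\delta)$ and all unit vectors $b$. The bound $R$ excludes the trivial answer $\mathcal U=\mathbb R^m$, $\mathcal V=\mathbb R^n$.

Two tools are needed for the lower bounds. The first is a special case of a standard estimate.

\begin{lem}\emph{\cite[Theorem II.13]{DS}}\label{lem_gauss}
Let $G$ be an $h\times d$ standard Gaussian matrix with $h\ge36d$. With probability at least $1-2e^{-h/72}$, all singular values of $G$ lie in $[\frac23\sqrt h,\frac43\sqrt h]$.
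\end{lem}

The second is the two-sided form of the reduction in \cite[Section~5.3]{Ch}. Call a property $\mathcal E(A,b,\mathcal U)$ \emph{admissible} if it passes to subspaces of $\mathcal U$ and is unchanged under $(A,b,\mathcal U)\mapsto(O_1AO_2^\T,O_1b,O_1\mathcal U)$ for all orthogonal $O_1,O_2$.

\begin{lem}\label{lem_sim}
Let $A=U\Sigma V^\T$, where $\Sigma$ is fixed, $U,V$ are independent Haar orthogonal matrices and $\min\{m,n\}>(2N+1)(N+1)+R$. Let $g_0,\dots,g_{N+R}\in\mathbb R^m$ and $g_1',\dots,g_N'\in\mathbb R^n$ be standard Gaussian vectors, independent of each other and of $A$. Put
\[
\mathcal G=\spn\bigl\{(AA^\T)^jg_i\ \ (2j\le N),\quad (AA^\T)^jAg_i'\ \ (2j+1\le N)\bigr\}.
\]
If an algorithm with $N$ products returns $\mathcal U$ of dimension at most $R$, then for every unit $b$ and every admissible $\mathcal E$,
\[
\mathbb P\,\mathcal E(A,b,\mathcal U)\ge\mathbb P\,\mathcal E(A,g_0/\|g_0\|,\mathcal G).
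\]
\end{lem}

\begin{proof}
Fix the random seed. We reveal more than the algorithm asks for. Put $S_0=\spn\{a\}$. In round $i\le N$, choose a left unit vector $w_i$ and a right unit vector $w_i'$, both orthogonal to $S_{i-1}$, such that $T_i=S_{i-1}+\spn\{w_i,w_i'\}$ contains the $i$-th query. Reveal the restriction $H|_{T_i}$ and put $S_i=T_i+HT_i$. In $R$ further rounds reveal nothing, and put $S_i=S_{i-1}+\spn\{w_i\}$ with left unit vectors $w_i\perp S_{i-1}$ chosen so that $\mathcal U\subset S_{N+R}$. All choices are functions of what has been revealed. Each $S_i$ is spanned by left and right vectors and has dimension at most $(2N+1)(N+1)+R$, so the choices are possible.

Let $\mathcal O_i$ be the group of orthogonal matrices $\mathrm{diag}(O_1,O_2)$ that fix $S_i$ pointwise. We claim that, given the first $i$ rounds, the law of $H$ is invariant under conjugation by $\mathcal O_i$. This is clear for $i=0$, and it persists in rounds that reveal nothing. For $1\le i\le N$, condition on the earlier rounds. By induction we may write $H=OH'O^\T$, where $O$ is Haar distributed on the subgroup fixing $T_i$ and is independent of $H'$. Given $H'$ and the revealed map $H|_{T_i}=OH'|_{T_i}$, the matrix $O$ is uniform on a coset $\mathcal O_iO_*$. This proves the claim.

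Let $p$ be the probability that $\mathcal E$ holds for the left part of $S_{N+R}$. It is a lower bound for $\mathbb P\,\mathcal E(A,b,\mathcal U)$. Working from the last round to the first, replace $w_i,w_i'$ by uniformly random left and right unit vectors orthogonal to $S_{i-1}$. This does not change $p$. Indeed, once the later vectors are random, the conditional probability of $\mathcal E$ is a rotation invariant function of $H$, $a$ and the vectors of the first $i$ rounds. Rotating $w_i,w_i'$ by a Haar element of $\mathcal O_{i-1}$ is therefore the same as conjugating $H$ by its inverse, which has no effect by the claim.

By invariance we may also take $b=g_0/\|g_0\|$. Generate the random $w_i,w_i'$ by projecting $g_i,g_i'$ onto $S_{i-1}^\perp$ and normalizing. By induction, $S_i$ lies in the span of the vectors $H^jg_k$ and $H^jg_k'$ with $j\le\min\{i,N\}$. Hence the left part of $S_{N+R}$ lies in $\mathcal G$.
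\end{proof}

\subsection{Krylov Core Reduction}

Golub--Kahan bidiagonalization is the Lanczos process
\[
q_0=a,\qquad \beta_jq_j=Hq_{j-1}-\beta_{j-1}q_{j-2}\qquad(\beta_0=0,\ \beta_j\ge0).
\]
The vectors $q_j$ are alternately left and right, and each step costs one product. After $N$ steps we know an orthonormal basis $q_0,\dots,q_N$ of
\[
\mathcal K_N=\{f(H)a:\deg f\le N\}.
\]
We also know the compression $J$ of $H$ to $\mathcal K_N$, which is tridiagonal with zero diagonal and off-diagonal entries $\beta_1,\dots,\beta_N$. Instead of truncating $J$, we search for a good subspace inside $\mathcal K_N$.

Let $\mathcal Y$ be the compact set of matrices $Y$ with rows indexed by $0,\dots,N$ and with orthonormal columns, such that the range contains the coordinate vector $e_0$, at most $t+1$ columns are supported on even indices, and the others, at most $t$, are supported on odd indices. The range of $[q_0,\dots,q_N]Y$ has the form $\mathcal W=\mathcal U\oplus\mathcal V$ with $b\in\mathcal U$, and
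\begin{equation}\label{EY}
\err(\mathcal U,\mathcal V)=\|(I-\Pi_{\mathcal W})H\Pi_{\mathcal W}\|=E(Y,\beta_{N+1}),\qquad
E(Y,\beta)=\left\|\begin{bmatrix}(I-YY^\T)JY\\ \beta e_N^\T Y\end{bmatrix}\right\|.
\end{equation}
Only $\beta_{N+1}$ is unknown here, and $E$ is continuous and nondecreasing in $\beta\ge0$. This leads to Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{Krylov core reduction}\label{algo}
\begin{algorithmic}[1]
\Require $t$, $\delta$, $N$, a unit vector $b$, and products with $A\in\mathcal A_t(\delta)$ and $A^\T$.
\Ensure $\mathcal U\ni b$ and $\mathcal V$, with $\dim\mathcal U\le t+1$ and $\dim\mathcal V\le t$.
\State Run $N$ Lanczos steps. If some $\beta_j=0$, stop, set $N=j-1$ and $\bar\beta=0$.
\State Otherwise let $\bar\beta\le1$ be the supremum of $\beta_{N+1}$ over all problems with matrix in $\mathcal A_t(\delta)$ that produce the observed $\beta_1,\dots,\beta_N$.
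\State Choose $Y\in\mathcal Y$ minimizing $E(Y,\bar\beta)$.
\State Return the left and right parts of the range of $[q_0,\dots,q_N]Y$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
The entries of $A_{11}$ are read off from $Y^\T JY$ without further products. With one more product we can take $\bar\beta=\beta_{N+1}$, and then $\delta$ need not be known. Steps 2 and 3 involve only $t$, $\delta$ and the numbers $\beta_j$. We make no claim about their arithmetic cost.
\end{rem}

\section{Error Analysis}\label{sec_error}

For $0<\alpha<1$ put $\lambda=\log\frac1{1-\alpha}$, and define
\[
D_t(1)=2\cdot3^t-2,\qquad D_t(\alpha)=\bigl\lfloor6(t+1)e^{\sqrt{2\lambda t}}\bigr\rfloor .
\]
The letter $C$ denotes constants that depend only on $t$ and $\alpha$.

\subsection{Upper Bound}

We begin by approximating a step function on the clusters. Second order accuracy is needed because the components of $b$ in different clusters may have very different sizes.

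\begin{lem}\label{lem_step}
Let $0<\alpha\le1$, and let $Z=-Z$ be a set of $2t+1$ points in $[-1,1]$. Let $z-g$ and $z+g$ be consecutive nonnegative points of $Z$ with $g\ge2\delta^\alpha$, and let $c_0$ be either of them. Let $\chi$ be the indicator function of $(z,\infty)$. There is a real polynomial $f$ of degree at most $D_t(\alpha)$ such that, for all $c\in Z$ and $|x-c|\le\delta$,
\begin{equation}\label{step}
|x-z|\,|f(x)-\chi(x)|\le
\begin{cases}
C\delta,&|c|=c_0,\\[2pt]
C\delta^2/\bigl||c|-z\bigr|,&|c|\ne c_0.
\end{cases}
\end{equation}
\end{lem}

\begin{proof}
List the nonnegative points of $Z$ as $c_0,\dots,c_t$, so that $\rho_k=|c_k-z|$ satisfies $g=\rho_0=\rho_1\le\dots\le\rho_t\le1$. Put $d_k=1$ if $c_k=0$, and $d_k=2$ otherwise. For positive integers $\mu_k$ to be chosen, let $\omega$ be the monic polynomial with a zero of multiplicity $\mu_k$ at each of the $d_k$ points $\pm c_k$. Put $M_k=\sum_{i\le k}d_i\mu_i$, so that $\deg\omega=M_t$. Let $f$ be the Hermite interpolant of $\chi$ at these zeros. Then $\deg f\le M_t-1$.

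Extend $\chi$ by the values $0$ and $1$ to the half-planes on either side of the line $\operatorname{Re}\zeta=z$. Hermite's remainder formula, applied on large half-disks, gives for real $x\ne z$
\[
|f(x)-\chi(x)|=\frac{|\omega(x)|}{2\pi}\left|\int_{-\infty}^{\infty}\frac{ds}{\omega(z+\mathrm is)(z+\mathrm is-x)}\right|.
\]
All zeros of $\omega$ are real, and two of them are $z\pm g$. Hence $|\omega(z+\mathrm is)|\ge|\omega(z)|(1+s^2/g^2)$, and the left side of \eqref{step} is at most $g|\omega(x)/\omega(z)|$.

Since $|\omega|$ is even, it suffices to bound this for $|x-c_k|\le\delta$. Then $|x-z|\le2\rho_k$. For a zero $\zeta=\pm c_i$ we have $|z-\zeta|\ge\rho_i$, and so $|x-\zeta|/|z-\zeta|\le3\max\{1,\rho_k/\rho_i\}$. For $\zeta=c_k$ this ratio is at most $\delta/\rho_k$. Thus the left side of \eqref{step} is at most $3^{M_t}F_k$, where
\[
F_k=g\Bigl(\frac\delta{\rho_k}\Bigr)^{\mu_k}\prod_{i<k}\Bigl(\frac{\rho_k}{\rho_i}\Bigr)^{d_i\mu_i}.
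\]
It remains to arrange that $F_0\le\delta$, that $F_k\le\delta^2/\rho_k$ for $k\ge1$, and that $M_t-1\le D_t(\alpha)$.

\emph{The case $\alpha=1$.} Take $\mu_0=1$, $\mu_1=2$ and $\mu_k=M_{k-1}+1$ for $k\ge2$. Then $F_0=\delta$, $F_1=\delta^2/\rho_1$, and for $k\ge2$
\[
F_k\le g\Bigl(\frac\delta{\rho_k}\Bigr)^{M_{k-1}+1}\Bigl(\frac{\rho_k}g\Bigr)^{M_{k-1}}
=\frac{g\delta}{\rho_k}\Bigl(\frac\delta g\Bigr)^{M_{k-1}}\le\frac{\delta^2}{\rho_k}.
\]
Moreover $M_k+1=(1+d_k)(M_{k-1}+1)$ for $k\ge2$. If $c_0$ or $c_1$ is zero, then $M_1+1\le6$ and $M_t+1\le6\cdot3^{t-1}$. Otherwise $M_1+1=7$ and one later $d_k$ equals $1$, so $M_t+1=14\cdot3^{t-2}$. In both cases $M_t-1\le2\cdot3^t-2$.

\emph{The case $\alpha<1$.} Put $\ell_k=\log(\rho_k/\delta)$ and take
\[
\mu_k=2+\Bigl\lceil2\sum_{i<k}\mu_i(1-\ell_i/\ell_k)\Bigr\rceil .
\]
Then $F_k\le g(\delta/\rho_k)^2\le\delta^2/\rho_k\le\delta$. Since $(1-\alpha)\log\frac1\delta\le\ell_k\le\log\frac1\delta$, the numbers $\Delta_k=\log(\ell_k/\ell_{k-1})\ge0$ have sum at most $\lambda$. By $1-y\le-\log y$, the partial sums $S_k=\mu_0+\dots+\mu_k$ satisfy
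\[
S_k\le S_{k-1}+3+2\sum_{i=1}^k\Delta_iS_{i-1}.
\]
Define $T_0=3(t+1)$ and $T_k=T_{k-1}+2\sum_{i=1}^k\Delta_iT_{i-1}$. Induction gives $S_k+3(t-k)\le T_k$. Write $T_k=(1+2u_k)T_{k-1}$ and $u_0=0$. Then $u_k=u_{k-1}/(1+2u_{k-1})+\Delta_k$, and summation gives
\[
\sum_{k=1}^t\frac{2u_k^2}{1+2u_k}=\sum_{k=1}^t\Bigl(u_k-\frac{u_k}{1+2u_k}\Bigr)\le\sum_{k=1}^t\Delta_k\le\lambda .
\]
By $\log(1+y)\le y/\sqrt{1+y}$ for $y\ge0$ and the Cauchy--Schwarz inequality,
\[
\log\frac{T_t}{T_0}\le\sum_{k=1}^t\frac{2u_k}{\sqrt{1+2u_k}}\le\sqrt{2\lambda t}.
\]
Hence $M_t\le2T_t\le6(t+1)e^{\sqrt{2\lambda t}}$.
\end{proof}

\begin{thm}\label{thm_upper}
Let $0<\alpha\le1$ and $N=D_t(\alpha)$. For every $A\in\mathcal A_t(\delta)$ and every unit $b$, Algorithm~\ref{algo} uses at most $N$ products and returns a reduction with $\dim\mathcal U\le t+1$, $\dim\mathcal V\le t$ and $\err(\mathcal U,\mathcal V)\le C\delta^\alpha$.
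\end{thm}

\begin{proof}
It suffices to show that $\min_YE(Y,\beta_{N+1})\le C\delta^\alpha$ for every problem in the class. The same bound then holds at $\bar\beta$ by continuity, and \eqref{EY} and monotonicity give the theorem. So we construct a suitable subspace $\mathcal W\subset\mathcal K_N$.

\emph{Step 1: blocks and weights.} The eigenvalues of $H$ lie within $\delta$ of a set $Z=-Z$ of $2t+1$ points in $[-1,1]$. Assign each eigenvalue to a nearest point of $Z$, symmetrically in its sign. This gives an orthogonal decomposition $a=\sum_{c\in Z}a_c$ with $\Gamma a_c=a_{-c}$.

Let $L=2K\delta^\alpha$, where $K\ge2$ is fixed in Step~3. Until then the constants $C$ do not depend on $K$. Cut $Z$ at every gap of length at least $L$. This gives consecutive blocks $B_{-p},\dots,B_p$, of diameter at most $2tL$, with $B_{-j}=-B_j$. Choose $x_j\in B_j$ with $x_{-j}=-x_j$, and put
\[
\bar a_j=\sum_{c\in B_j}a_c,\qquad \psi_j=\|\bar a_j\|,\qquad
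\Psi_j=\max_i\frac{\psi_i}{1+|x_i-x_j|/L}>0 .
\]

\emph{Step 2: a decomposition of $a$ inside $\mathcal K_N$.} For $1\le j\le p$, let $z$ and $g\ge L/2$ be the midpoint and half-length of the gap between $B_{j-1}$ and $B_j$. Let $\Psi=\min\{\Psi_{j-1},\Psi_j\}$, and let $c_0$ be the end of the gap in a block attaining this minimum. Let $f_j$ be given by Lemma~\ref{lem_step}, and put
\[
\xi_j=f_j(H)a-\sum_{i\ge j}\bar a_i=(f_j-\chi)(H)a .
\]
If $|c|=c_0$, then $\|a_c\|\le\Psi$. For any other $c\in Z$, put $\rho=\bigl||c|-z\bigr|\ge g$. The definition of $\Psi$ gives
\[
\|a_c\|\le\Psi(1+4t+2\rho/L)\le C\Psi\rho/L .
\]
Hence \eqref{step} yields $\|(H-zI)\xi_j\|\le C\delta\Psi$. Every eigenvalue of $H$ is at distance at least $g/2$ from $z$, and $|x_i-z|\le Cg$ for $i\in\{j-1,j\}$. Therefore
\[
\|\xi_j\|\le C\Psi/K,\qquad\|(H-x_iI)\xi_j\|\le C\delta\Psi\quad(i=j-1,j).
\]
Put $f_{p+1}=0$ and
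\[
y_j=(f_j-f_{j+1})(H)a,\quad y_{-j}=\Gamma y_j\quad(1\le j\le p),\qquad
y_0=a-(I+\Gamma)f_1(H)a .
\]
These vectors lie in $\mathcal K_N$, because $\Gamma f(H)a=f(-H)a$. They sum exactly to $a$. Since $\|(H-x_jI)\bar a_j\|\le CL\psi_j$, the estimates for the $\xi_j$ give, for $|j|\le p$,
\begin{equation}\label{yj}
\|y_j-\bar a_j\|\le C\Psi_j/K,\qquad\|y_j\|\le C\Psi_j,\qquad\|(H-x_jI)y_j\|\le CL\Psi_j .
\end{equation}

\emph{Step 3: merging the light blocks.} Call $j$ \emph{heavy} if $\Psi_j=\psi_j$. For any other index $i$, choose $j$ attaining the maximum in $\Psi_i$, so that
\begin{equation}\label{attach}
\Psi_i(1+|x_i-x_j|/L)=\psi_j .
\end{equation}
This $j$ is heavy. Otherwise the inequality
$1+|x_k-x_i|/L\le(1+|x_k-x_j|/L)(1+|x_j-x_i|/L)$
would show that some $k$ gives a larger value in $\Psi_i$. Attach $y_i$ to $j$, and make the choices so that $y_{-i}$ is attached to $-j$. If $i=0$, attach half of $y_0$ to $j$ and half to $-j$.

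For heavy $j$, let $\hat y_j$ be $y_j$ plus everything attached to $j$. Then $\sum_j\hat y_j=a$ and $\Gamma\hat y_j=\hat y_{-j}$. By \eqref{yj} and \eqref{attach},
\begin{equation}\label{res}
\|(H-x_jI)\hat y_j\|\le CL\psi_j .
\end{equation}
Let $W$ have the columns $\hat y_j/\psi_j$ for heavy $j$. Project them onto the spectral subspace of $H$ that belongs to the heavy blocks. By \eqref{yj}, and since $\Psi_i\le\psi_j$ in \eqref{attach}, the projections are within $C/K$ of the orthonormal vectors $\bar a_j/\psi_j$. Fix $K$, depending only on $t$ and $\alpha$, so large that $\sigma_{\min}(W)\ge\frac12$.

Let $\mathcal W$ be the range of $W$. By \eqref{res}, $\|(I-\Pi_{\mathcal W})H\Pi_{\mathcal W}\|\le CL$. Also $a\in\mathcal W\subset\mathcal K_N$. Finally, $\mathcal W$ is spanned by the left vectors $\hat y_j+\hat y_{-j}$ with $j\ge0$ and the right vectors $\hat y_j-\hat y_{-j}$ with $j\ge1$. There are at most $t+1$ and $t$ of these, so $\mathcal W$ corresponds to a matrix in $\mathcal Y$.
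\end{proof}

\subsection{Lower Bound}

In our hard problems $b$ has a component outside the range of $A$. Every accurate reduction must locate this component.

\begin{lem}\label{lem_null}
Let $b=Ax+\varphi z$, where $\varphi>0$, $\|z\|=1$ and $A^\T z=0$. If $\varepsilon=\err(\mathcal U,\mathcal V)$ satisfies $\varepsilon(2+3\|x\|)\le\varphi$, then $u=\Pi_{\mathcal U}z$ satisfies
\[
\|u\|^2=z^\T u\ge\tfrac12,\qquad\|A^\T u\|\le\sqrt2\,\varepsilon .
\]
\end{lem}

\begin{proof}
The orthogonal vectors $\Pi_{\mathcal V}A^\T u=-\Pi_{\mathcal V}A^\T(I-\Pi_{\mathcal U})z$ and $(I-\Pi_{\mathcal V})A^\T\Pi_{\mathcal U}z$ have norm at most $\varepsilon$, and their sum is $A^\T u$. Next,
\[
\varphi=z^\T(I-\Pi_{\mathcal U})b+u^\T Ax+\varphi z^\T u
\le\varepsilon+\sqrt2\,\varepsilon\|x\|+\varphi z^\T u\le\frac\varphi2+\varphi z^\T u .
\]
\end{proof}

We now describe the hard matrices. Choose centers $s_k$ and positive integers $n_k$, with $n_0=1$ and $M_k=n_0+\dots+n_k$, such that
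\begin{equation}\label{cond}
s_1\ge16\delta,\qquad s_{k+1}\ge4s_k,\qquad s_t\le1,\qquad n_k\le2M_{k-1}\quad(k\ge1).
\end{equation}
For an integer $R\ge1$ put
\[
N=2M_t-3,\qquad h_0=72(N+R+4),
\]
and choose integers $h_1,\dots,h_t\ge h_0$. Cluster $k$ consists of the $n_k$ singular values $s_k-i\delta/n_k$, $0\le i<n_k$, each of multiplicity $h_k$. Let $A$ have exactly these singular values, Haar distributed singular vectors, and $m=n+h_0$. Then $A\in\mathcal A_t(\delta)$ has full column rank and $\dim\ker A^\T=h_0$. For $1\le k\le t$ define
\[
\kappa_k=\sqrt{\frac{h_k}{h_0}},\qquad
\Lambda_k=\Bigl(\frac{s_k}\delta\Bigr)^{n_k-1}\prod_{j=1}^{k-1}\Bigl(\frac{s_j}{s_k}\Bigr)^{2n_j},\qquad
\eta=\min_{k}\min\Bigl\{\frac{s_k}{\kappa_k},\ \frac{\kappa_ks_k}{10^{M_k}\Lambda_k}\Bigr\}.
\]

\begin{thm}\label{thm_lower}
Let $A$ be this random matrix and $b$ a fixed unit vector. Every algorithm that uses at most $N=2M_t-3$ products and returns $\dim\mathcal U\le R$ has
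\[
\err(\mathcal U,\mathcal V)>\frac{\eta}{11M_t}
\]
with probability at least $0.99$.
\end{thm}

\begin{proof}
\emph{Step 1: interpolation.} There are $M_t-1$ distinct singular values $\sigma$. The Lagrange basis polynomials for the nodes $\sigma^2$ take at zero the values $L_\sigma$, where
\[
|L_\sigma|=\prod_{\tau\ne\sigma}\frac{\tau^2}{|\tau^2-\sigma^2|}
\]
and $\tau$ runs over the other singular values. Let $\sigma=s_k-i\delta/n_k$. Note that cluster $j$ lies in $[\frac{15}{16}s_j,s_j]$.

The factors from cluster $k$ have product at most
\[
\frac{(n_ks_k/\delta)^{n_k-1}}{i!\,(n_k-1-i)!}\le\Bigl(\frac{2es_k}\delta\Bigr)^{n_k-1}.
\]
Each factor from a cluster $j<k$ is at most $2(s_j/s_k)^2$. Each factor from a cluster $j>k$ is at most $\exp(2\cdot16^{k-j})$. Since $n_j\le3^{j-k}M_k$, the latter factors have product at most $e^{M_k/2}$. As $2e^{3/2}<10$, we obtain
\begin{equation}\label{lagr}
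|L_\sigma|\le10^{M_k}\Lambda_k .
\end{equation}

\emph{Step 2: the block Krylov space.} Let $U_\sigma$ and $V_\sigma$ be orthonormal bases of corresponding left and right singular vectors for $\sigma$, and let $U_0$ be an orthonormal basis of $\ker A^\T$. With the vectors of Lemma~\ref{lem_sim}, form
\[
G_\sigma=[U_\sigma^\T g_0,\dots,U_\sigma^\T g_{N+R},V_\sigma^\T g_1',\dots,V_\sigma^\T g_N'],\qquad
G_0=U_0^\T[g_0,\dots,g_{N+R}].
\]
These $M_t$ matrices are standard Gaussian, with at least $h_0$ rows and at most $h_0/36$ columns. The conclusion of Lemma~\ref{lem_gauss} holds for all of them, except with probability at most $(N+3)e^{-N-5}<0.01$. Assume that it holds.

For each $u\in\mathcal G$ there are vector polynomials $\mathbf p$ and $\mathbf q$, with $\deg\mathbf p\le\lfloor N/2\rfloor=M_t-2$, such that
\[
U_0^\T u=G_0\mathbf p(0),\qquad
U_\sigma^\T u=G_\sigma\begin{bmatrix}\mathbf p(\sigma^2)\\ \sigma\mathbf q(\sigma^2)\end{bmatrix}.
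\]
The degree is small enough that $\mathbf p(0)=\sum_\sigma L_\sigma\mathbf p(\sigma^2)$. Writing $k=k(\sigma)$ for the cluster of $\sigma$, we get from \eqref{lagr}
\[
\|U_0^\T u\|\le2\sum_\sigma\frac{|L_\sigma|}{\kappa_k}\|U_\sigma^\T u\|
\le2\sum_\sigma\frac{|L_\sigma|}{\kappa_k\sigma}\|A^\T u\|
\le\frac{32}{15}\,\frac{M_t-1}\eta\,\|A^\T u\|.
\]
The component of $u$ in the range of $A$ has norm at most $\frac{16}{15s_1}\|A^\T u\|\le\frac{16}{15\eta}\|A^\T u\|$. Hence
\begin{equation}\label{E1}
\|A^\T u\|\ge\frac\eta{3M_t}\|u\|\qquad\text{for all }u\in\mathcal G .
\end{equation}
For $b=g_0/\|g_0\|$ and $\varphi=\|U_0^\T b\|$ we have $\|U_\sigma^\T b\|\le2\kappa_k\varphi$. Since $\kappa_k\le\kappa_k/s_k\le1/\eta$, this gives $1=\|b\|\le2M_t\varphi/\eta$ and $\|A^\dagger b\|\le\frac{32}{15}M_t\varphi/\eta$. Therefore
\begin{equation}\label{E2}
2+3\|A^\dagger b\|\le11M_t\varphi/\eta .
\end{equation}

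\emph{Step 3: arbitrary algorithms.} The conjunction of \eqref{E1} and \eqref{E2} is an admissible property. Also $n\ge(M_t-1)h_0=36(N+1)(N+R+4)$, so Lemma~\ref{lem_sim} applies. With probability at least $0.99$, both inequalities hold for the given $b$ and with $\mathcal U$ in place of $\mathcal G$. On this event, suppose that $\varepsilon=\err(\mathcal U,\mathcal V)\le\eta/(11M_t)$. By \eqref{E2}, Lemma~\ref{lem_null} applies with $x=A^\dagger b$. It gives a nonzero $u\in\mathcal U$ with $\|A^\T u\|\le2\varepsilon\|u\|$, which contradicts \eqref{E1}.
\end{proof}

\begin{rem}
The matrices in \cite{ZW} have full column rank and low numerical rank. Theorem~\ref{thm_lower} remains true for the matrix $\mathrm{diag}(A,\delta I)\in\mathcal A_t(\delta)$ and the right-hand side $(b,0)$, with an identity block of any size. Indeed, the first blocks of the vectors in $\mathcal U$ form a subspace of dimension at most $R$, computed from $N$ products with $A$ and $A^\T$. The first block $u_1$ of the vector in Lemma~\ref{lem_null} has $\|u_1\|\ge\frac12$ and $\|A^\T u_1\|\le\sqrt2\,\varepsilon$. This still contradicts \eqref{E1}, since $2\sqrt2/11<1/3$.
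\end{rem}

The two bounds now meet.

\begin{thm}\label{thm_main}
For every $t\ge1$,
\[
N_t(1)=2\cdot3^t-2 .
\]
For $0<\alpha<1$, with $\lambda=\log\frac1{1-\alpha}$ and $\theta=1-e^{-\lambda/t}$,
\begin{equation}\label{twosided}
\sqrt{2\theta}\,\bigl(1+\sqrt{2\theta}\bigr)^t-2\ \le\ N_t(\alpha)\ \le\ 6(t+1)e^{\sqrt{2\lambda t}} .
\end{equation}
In particular, $\log N_t(\alpha)=\sqrt{2\lambda t}+O_\alpha(\log t)$ for fixed $\alpha$ as $t\to\infty$.
\end{thm}

\begin{proof}
The upper bounds are Theorem~\ref{thm_upper}. For the lower bounds, suppose that exponents $0<\nu_0<\dots<\nu_t=1$ and positive integers $n_0=1,n_1,\dots,n_t$ satisfy
\begin{equation}\label{trop}
(n_k-1)\nu_k\le2\sum_{j=0}^{k-1}n_j(\nu_k-\nu_j)\qquad(1\le k\le t).
\end{equation}
Then $n_k-1<2M_{k-1}$, so the centers $s_k=\delta^{1-\nu_k}$ satisfy \eqref{cond} for all small $\delta$. Put $s_0=\delta^{1-\nu_0}$ and $h_k=\lceil h_0(s_k/s_0)^2\rceil$, so that $s_k/s_0\le\kappa_k\le2s_k/s_0$. Condition \eqref{trop} says that $\Lambda_k\le(s_k/s_0)^2$. Thus $\eta\ge10^{-M_t}s_0$. By Theorem~\ref{thm_lower}, for any $R$, an algorithm with $2M_t-3$ products has error at least a fixed multiple of $\delta^{1-\nu_0}$ with probability at least $0.99$. Consequently
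\begin{equation}\label{concl}
N_t(\alpha)\ge2M_t-2\qquad\text{whenever }\alpha>1-\nu_0 .
\end{equation}

For $\alpha=1$, take $n_k=2\cdot3^{k-1}=2M_{k-1}$ and $\nu_k=2\sum_{j<k}n_j\nu_j$, with $\nu_0>0$ chosen so that $\nu_t=1$. Then \eqref{trop} holds with equality and $M_t=3^t$.

For $\alpha<1$, fix $0<\vartheta<\theta$ and take $\nu_k=(1-\vartheta)^{t-k}$. Then $\nu_0>1-\alpha$. Define
\[
X_k=\sum_{j<k}n_j\bigl(1-(1-\vartheta)^{k-j}\bigr),\qquad n_k=1+\lfloor2X_k\rfloor ,
\]
so that \eqref{trop} holds. We have
\[
M_k\ge M_{k-1}+2X_k,\qquad X_{k+1}=(1-\vartheta)X_k+\vartheta M_k\ge X_k+\vartheta M_{k-1}.
\]
Hence $\Phi_k=M_{k-1}+\sqrt{2/\vartheta}\,X_k$ satisfies $\Phi_{k+1}\ge(1+\sqrt{2\vartheta})\Phi_k$, with $\Phi_1=1+\sqrt{2\vartheta}$. Since $X_{t+1}\le M_t$,
\[
M_t\ge\frac{(1+\sqrt{2\vartheta})^{t+1}}{1+\sqrt{2/\vartheta}}\ge\sqrt{\vartheta/2}\,\bigl(1+\sqrt{2\vartheta}\bigr)^t .
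\]
Use \eqref{concl} and let $\vartheta\to\theta$ to obtain \eqref{twosided}. The last assertion follows from $\theta=\lambda/t+O_\alpha(t^{-2})$.
\end{proof}

\begin{rem}
For $\alpha=c(\log t)^2/t$ with fixed $c>0$, \eqref{twosided} gives
\[
t^{\sqrt{2c}-1-o(1)}-2\le N_t(\alpha)\le t^{\sqrt{2c}+1+o(1)}.
\]
So for fixed $\gamma>1$, the best exponent attainable with $t^\gamma$ products is $\Theta_\gamma((\log t)^2/t)$.
\end{rem}

\section{Examples}\label{sec_ex}

The instances below are obtained from the formulas of Section~\ref{sec_error}; no floating point computation is involved. Table~\ref{tab} compares the exact and perturbed costs.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$t$&1&2&3&5&10\\ \hline
Products sufficient for $\delta=0$&2&4&6&10&20\\
Products needed for error $O_t(\delta)$&4&16&52&484&118096
\end{tabular}
\caption{Cost of core reduction with $t$ clusters.}\label{tab}
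\end{table}

\begin{exam}\rm
For $t=1$, the hard matrix in Theorem~\ref{thm_main} has only the singular values $1$ and $1-\delta/2$, and $b$ has a component of order $\sqrt\delta$ outside its range. Three products leave an error $\Omega(\sqrt\delta)$, while four give $O(\delta)$.

For $t=2$ we have $(\nu_0,\nu_1,\nu_2)=(\frac1{10},\frac15,1)$. There are two distinct singular values near $\delta^{4/5}$ and six near $1$. To isolate $\ker A^\T$ with error $O(\delta)$, a polynomial in $AA^\T$ needs two roots in the lower cluster. These make it so large at $1$ that six more roots are needed there. Fifteen products leave an error $\Omega(\delta^{9/10})$, while sixteen give $O(\delta)$. Each further cluster triples the number $M_k$.
\end{exam}

\begin{exam}\label{ex_finite}\rm
Let $t\ge2$ and $\delta=10^{-9t}$. We show that there is an integer
\[
N\ge\frac{(1+1/\sqrt{3t})^t}{1+\sqrt{3t}}=\exp\bigl(\sqrt{t/3}-O(\log t)\bigr)
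\]
with the following property. For every $R\ge1$ there is a random $A\in\mathcal A_t(\delta)$ with $36(N+3)(N+R+4)$ rows on which every algorithm with $N$ products and $\dim\mathcal U\le R$ has error greater than $\sqrt\delta$, with probability at least $0.99$.

In Theorem~\ref{thm_lower} take $h_k=h_0$ and
\[
s_k=10^{-3(t-k)},\qquad W_k=\sum_{j=1}^{k-1}n_j(k-j),\qquad n_k=1+\Bigl\lfloor\frac{W_k}{3t}\Bigr\rfloor .
\]
Then \eqref{cond} holds, because $W_k\le tM_{k-1}$, and $m=M_th_0$ has the stated value. We have
\[
\Lambda_k\le10^{9t(n_k-1)-6W_k}\le10^{-3W_k},\qquad M_k\le3M_{k-1}\le3+3W_k .
\]
Thus $\eta\ge10^{-3}s_1=10^{-3t}$, and the error exceeds $10^{-3t}/(11\cdot3^t)>\sqrt\delta$.

To bound $N$, put $M_k'=M_k-1$. Then $M_k'\ge M_{k-1}'+W_k/(3t)$ and $W_{k+1}=W_k+M_k'$. So $\Phi_k=M_{k-1}'+W_k/\sqrt{3t}$ grows by a factor of at least $1+1/\sqrt{3t}$ at each step, from $\Phi_2=1+1/\sqrt{3t}$. Since $W_{t+1}\le tM_t'$, we have $\Phi_{t+1}\le(1+\sqrt{3t})M_t'$. Finally, $N=2M_t'-1\ge M_t'$.

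For $R=t+1$ this matrix has rank $r=\Theta(N^2)$. Hence $\Omega(\sqrt r)$ products can be necessary for error $\sqrt\delta$, although the singular values form only $O(\log^2r)$ clusters.
\end{exam}

\section{Conclusion}\label{sec_con}

The numerical rank in the cost of randomized core reduction can be replaced by the number $t$ of singular value clusters, but in the worst case only at an exponential price. In exact arithmetic, error $O_t(\delta)$ takes exactly $2\cdot3^t-2$ products, and randomization does not save a single one. Any fixed power of $\delta$ still takes $\exp(\Theta(\sqrt t))$ products. These statements concern the error of the reduction, not the forward error of a TLS solution.

Two questions remain. The constant in Theorem~\ref{thm_upper} is exponential in the number of products, and we do not know how small it can be made. Also, Example~\ref{ex_finite} forces only about $\sqrt r$ products, while the method of \cite{ZW} uses at least $2r$. It would be interesting to know whether $\Omega(r)$ products can be necessary when $t$ is polylogarithmic in $r$.

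\end{document}
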